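# THE PRICE OF LOCALIZATION IN BANDIT MULTICLASS CLASSIFICATION: EXACT CAPS AND AIRY TOWER ASYMPTOTICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far recent bounds on the price of adaptivity in bandit multiclass classification can be improved. Let $\mathrm A$ and $\mathrm B$ be the optimal expected mistake bounds against adaptive and oblivious adversaries, over finite label sets of unrestricted size. Unions of binary classes on disjoint label blocks were known to satisfy $\mathrm A\le3\mathrm B$, with examples of ratio about $1.26$. First, we show that the best constant is exactly $2$. Second, covers of localization rank $L$ whose atoms have ratio at most $C$ were known to satisfy $\mathrm A\le(C+2L)\mathrm B$. For fixed $C,L\ge1$, we show that the best constant as $\mathrm B\to\infty$ is exactly $C+\rho_L$, where
$$\rho_0=1,\qquad \rho_{L+1}=\frac{2\rho_L}{2-e^{1-\rho_L}}.$$
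Thus the cap $C+2$ at rank one is optimal, while $2L$ improves to $\ln L+\ln\ln L+O(1)$. The matching classes have countable domains. Third, the multi-shield towers satisfy $\mathrm A(H_r)=\frac58r+\frac\alpha2r^{1/3}+O(\log r)$, where $-\alpha=-2.338\ldots$ is the largest zero of the Airy function.

## 1 INTRODUCTION

Filmus et al. (2024) asked how much an adaptive adversary gains over an oblivious one when a concept class is learned from bandit feedback. Anonymous (2026), cited below as [An], showed that the gain can be strict. Their tower classes have ratios $\mathrm A/\mathrm B$ tending to $5/4$, and their largest certified ratio is about $1.2617$.

That paper also bounds what composition can achieve. Suppose that $L$ informative correct predictions always confine the version space to one atom of a cover, and that each atom has ratio at most $C$. Then the whole class has ratio at most $C+2L$. Even for $C=L=1$, this leaves a gap between $1.26$ and $3$. We close the gap and find the optimal leading constant for every $C$ and $L$.

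**Contributions.**

- **Binary blocks (Section 3).** Unions of binary classes on disjoint label blocks satisfy $\mathrm A\le2\mathrm B$. Explicit finite unions approach equality.
- **Every localization rank (Section 4).** A cover of rank $L$ with atoms of ratio at most $C$ satisfies $\mathrm A\le(C+\rho_L)\mathrm B+O_L(1)$, and no smaller coefficient works. Here $\rho_1=2$, $\rho_2\approx2.451$ and $\rho_3\approx2.776$. In particular, a disjoint-block union of classes with $\mathrm A=\mathrm B$ can have ratio arbitrarily close to $3$.
- **Towers (Section 5).** We replace the $O(\sqrt r)$ error in the adaptive tower value by $\frac\alpha2r^{1/3}+O(\log r)$.

**What is settled and what remains.** The first two results decide the range $(\frac54,3)$ left open in [An, Remark 5.6]. The third gives the second-order term requested in [An, Open Problem 6.1]. Since $\rho_L\to\infty$, our construction also yields unbounded ratios, as asked in part (a) of that problem. We use this fact as a step toward the exact constants. We do not determine the worst ratio for a given number of labels.

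**The mechanism.** An oblivious adversary can repeat a point until its label is guessed. This limits how many labels at one point can lead to hard subclasses, and it is the only constraint our caps use. The constructions show that this constraint can be saturated. The adaptive adversary moves to a new point after every miss, so the learner must search with replacement. Against a fixed sequence, the learner can search essentially without replacement.

**Techniques.** The caps come from a weighted first-hit strategy and a convexity inequality. The equality case of that inequality dictates the extremal classes. For the towers, two monotonicity relations reduce a two-parameter recursion to a perturbed Riccati equation.

**Guide to the proofs.** Related work is discussed in Appendix A.3.

| Topic | Statements | Full proofs |
|---|---|---|
| Weighted first hit | Lemmas 2.1, 2.2 | Appendix A |
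| Binary blocks | Theorem 3.1 | Appendix B |
| Localization rank | Theorem 4.1, Proposition 4.3 | Section 4, Appendix C |
| Towers | Theorem 5.1 | Appendix D |

## 2 Protocol and basic tools

We use the model of [An]. A concept class is a nonempty $H\subseteq Y^X$ with $Y$ finite. For $V\subseteq H$, write $Y_V(x)=\{h(x):h\in V\}$ and $q(V)=\max_x|Y_V(x)|$. The *fibers* of $V$ are the sets $V_{x,y}=\{h\in V:h(x)=y\}$ with $y\in Y_V(x)$. A point $x$ is *informative* for $V$ if $|Y_V(x)|\ge2$. A class is *binary* if $q\le2$.

In each round the adversary shows a point, the learner announces a distribution over labels, and the adversary chooses a distribution for the true label. The two labels are drawn independently. The prediction becomes public, and the learner is told only whether it was a *hit* or a *miss*. A miss *refutes* the predicted label at that point. The *version space* consists of the hypotheses consistent with all feedback.

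An adaptive adversary may use the whole past, but its distribution at $x$ must be supported on $Y_V(x)$, where $V$ is the current version space. An oblivious adversary fixes a labeled sequence realized by one hypothesis. The optimal expected numbers of mistakes are $\mathrm A(H)$ and $\mathrm B(H)$.

Neither value changes if we add unused labels or relabel injectively at each point. We use the following facts from [An, Section 2 and Appendices A and F.4(vi)]. Both values are monotone under class inclusion and domain restriction. Always $\mathrm B\le\mathrm A$ and $q\le2\mathrm B+1$. Binary classes and full product classes $[q]^{[m]}$ satisfy $\mathrm A=\mathrm B$.

**Lemma 2.1** (Repetition with continuation)**.** *If $\mathrm B(V)<\infty$ and $\emptyset\ne S\subseteq Y_V(x)$, then*
$$\mathrm B(V)\ge\frac{|S|-1}2+\frac1{|S|}\sum_{y\in S}\mathrm B(V_{x,y}).$$

For $\gamma\ge1$, put
$$f(\gamma)=\frac{2\gamma}{2-e^{1-\gamma}},\qquad \rho_0=1,\qquad\rho_{l+1}=f(\rho_l).$$

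**Lemma 2.2** (Weighted first hit)**.** *Let $\gamma\ge1$, $a\ge0$ and $\mathrm B(V)<\infty$. Suppose that every fiber at an informative point satisfies $\mathrm A(V_{x,y})\le\gamma\mathrm B(V_{x,y})+a$. Then*
$$\mathrm A(V)\le f(\gamma)\mathrm B(V)+a+\tfrac12f(\gamma)-1.$$

## 3 A FACTOR-TWO SEPARATION FOR BINARY BLOCKS

A *cover* is a finite union $H=\bigcup_iH_i$, and the $H_i$ are its *atoms*. It is *block-pure* if the atoms use pairwise disjoint label sets. The towers of [An] are block-pure unions of binary classes.

**Theorem 3.1** (Exact binary cap)**.** *Every block-pure union of binary classes and full product classes satisfies $\mathrm A\le2\mathrm B$. For all large $r$, there is a finite block-pure union $G_r$ of $r$ binary classes, on $2r$ labels, with*
$$\mathrm A(G_r)\ge2r-O(\sqrt r\log r),\qquad\mathrm B(G_r)\le r+O(\sqrt r\log r).$$

*Proof idea; full proof in Appendix B.* The cap is Lemma 2.2 with $\gamma=1$ and $a=0$. The points of $G_r$ are words recording which atoms the learner has tested. An atom survives two consecutive misses only if the two points shown identify that atom. An adaptive adversary can arrange this after seeing the test. A fixed sequence does so only by chance.

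## 4 LOCALIZATION AND THE EXACT LIMIT TO AMPLIFICATION

Following [An, Theorem 5.5], a cover has *localization rank at most $L$* if there is a map $\lambda$ from reachable version spaces to $\{0,\dots,L\}$ such that:

- if $\lambda(V)=0$, then $V$ lies in one atom;
- a miss never increases $\lambda$;
- if $\lambda(V)>0$, every hit at an informative point decreases $\lambda$.

Block-pure covers have rank at most one. Let $\mathcal C(C,L)$ consist of the classes with $\mathrm B<\infty$ that have a cover of rank at most $L$ whose atoms satisfy $\mathrm A(H_i)\le C\,\mathrm B(H_i)$.

**Theorem 4.1** (Exact rank cap)**.** *Fix a real $C\ge1$ and an integer $L\ge1$. Every $H\in\mathcal C(C,L)$ satisfies*
$$\mathrm A(H)\le(C+\rho_L)\mathrm B(H)+\sum_{l=1}^L\Big(\frac{\rho_l}2-1\Big).\tag{1}$$
*There is a sequence in $\mathcal C(C,L)$, on countable domains, along which $\mathrm B\to\infty$ and $\mathrm A/\mathrm B\to C+\rho_L$. For $L=1$, its covers are block-pure. Moreover,*
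$$\rho_L=\ln L+\ln\ln L+1-\ln2+o(1)\qquad(L\to\infty).$$

**Corollary 4.2.** *For every $C\ge1$, the block-pure cap $\mathrm A\le(C+2)\mathrm B$ of [An, Theorem 5.2] has the best possible constant.*

At $C=1$, the constant is therefore $3$ in general and $2$ for binary atoms. The difference is that a class with $\mathrm A=\mathrm B$ may have fibers with very large ratios. The next proposition exploits this by placing a prescribed class $K$ inside every atom.

**Proposition 4.3** (Amplifier)**.** *Fix $C\ge1$, $L\ge1$ and $0<\varepsilon<\frac14$. There are constants $R,\beta_0$, depending only on these parameters, with the following property. Let $\beta\ge\beta_0$ be an integer, and let $K$ be a class on a countable domain with $\mathrm A(K)\le(C-3\varepsilon)\beta$. Then some $H\in\mathcal C(C,L)$, on a countable domain, satisfies*
$$\beta\le\mathrm B(H)\le(1+\varepsilon)\beta+R\,(\mathrm B(K)+1),\qquad \mathrm A(H)\ge(1-\varepsilon)^2\big(\rho_L\beta+\mathrm A(K)\big)-L.$$
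*For $L=1$, its cover is block-pure.*

Appendix C gives the construction.

*Proof of Theorem 4.1. Upper bound.* Let $a^*=\max_i\mathrm A(H_i)\le C\,\mathrm B(H)$. We claim that every reachable $V$ with $\lambda(V)\le l$ satisfies
$$\mathrm A(V)\le a^*+\rho_l\mathrm B(V)+\sum_{j=1}^l(\rho_j/2-1).$$
If $\lambda(V)=0$, this follows from monotonicity. Otherwise every informative fiber is reachable and has $\lambda\le l-1$. Induction and Lemma 2.2 prove the claim, and hence (1).

*Growth of $\rho_L$.* We have $\rho_{l+1}-\rho_l=\frac12\rho_{l+1}e^{1-\rho_l}>0$. Since $f$ has no fixed point, $\rho_l\to\infty$, and the increments tend to zero. By the mean value theorem, the increments of $e^{\rho_l}/\rho_l$ tend to $e/2$. Thus $e^{\rho_L}/\rho_L\sim eL/2$, which gives the expansion.

*Lower bound.* First apply Proposition 4.3 with $K$ a singleton, and let $\beta\to\infty$. Since $\rho_L$ is unbounded, varying $L$ gives classes $K_j$ with $\mathrm B(K_j)\ge1$ and $\mathrm A(K_j)/\mathrm B(K_j)\to\infty$. Their adaptive values are finite by (1).

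Now fix $C,L,\varepsilon$, and apply the proposition again with $K=K_j$ and $\beta=\lceil\mathrm A(K_j)/(C-3\varepsilon)\rceil$. Then $R(\mathrm B(K_j)+1)=o(\beta)$, so the resulting ratios have lower limit at least
$$\frac{(1-\varepsilon)^2(\rho_L+C-3\varepsilon)}{1+\varepsilon}.$$
Let $\varepsilon\downarrow0$ along a diagonal sequence. □

## 5 MULTI-SHIELD TOWERS AND THE AIRY CORRECTION

The tower $H_r$ is the cube $\{0,1\}^{[r]}$ together with $r$ constant functions on $r$ new labels. Theorems 4.2 and 4.3 of [An] give $\frac58r\le\mathrm A(H_r)\le\frac58r+\sqrt{6r-3}$ and $\mathrm B(H_r)=\frac r2+O(\log r)$. Let $-\alpha=-2.3381\ldots$ be the largest zero of the Airy function $\operatorname{Ai}$.

**Theorem 5.1** (Second-order term)**.** *There is an absolute constant $c$ such that, for all $r\ge2$,*
$$-c\le\mathrm A(H_r)-\frac{5r}8-\frac\alpha2r^{1/3}\le c\ln r.$$
*Consequently, $\mathrm A(H_r)/\mathrm B(H_r)=\frac54+\alpha r^{-2/3}+O(r^{-1}\log r)$.*

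*Proof idea; full proof in Appendix D.* Fix the cube and add the constant functions one at a time. Their effect on the value changes from sublinear to linear when their number passes $r/2$. The change takes place in a window of width $r^{2/3}$, where the value follows a Riccati equation solved by $\operatorname{Ai}$.

In particular, every sufficiently large tower has ratio above $5/4$. At $r=352$, the two main terms give $228.25$, compared with the value $229.003\ldots$ certified in [An].

## 6 Discussion

### 6.1 Conclusion

The uniform first-hit bound of [An] is optimal when only the ratios of the atoms are known and one hit localizes. It can be improved once the fibers are controlled too, either because the atoms are binary or because further hits localize them. In both cases the map $f$ gives the optimal constant.

### 6.2 The remaining questions

For $L\ge2$, we have not optimized the additive term in (1), so classes with small $\mathrm B$ might have ratio above $C+\rho_L$. Our examples with $C=1$ use an infinite domain to make $\mathrm A(H_i)=\mathrm B(H_i)$ exactly. Can finite atoms with this equality also approach ratio $3$? The true size of the remainder in Theorem 5.1 is also left open.

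## A Basic tools and related work

### A.1 Proof of Lemma 2.1

Fix a learner. For $y\in S$, begin with $|S|$ copies of $(x,y)$. With the learner's coins fixed, these runs agree until a hit occurs. Different labels therefore cannot have the same first-hit time, and the losses on the $|S|$ prefixes sum to at least $\binom{|S|}2$.

After the prefix for $y$, the learner with its random internal state is a randomized learner for $V_{x,y}$. Some sequence realized by that fiber costs it at least $\mathrm B(V_{x,y})-\varepsilon$. Append this sequence, average over $y$, and let $\varepsilon\downarrow0$. □

### A.2 Proof of Lemma 2.2

Put $\rho=f(\gamma)$ and $\theta=1-\rho/(2\gamma)\in[0,\frac12)$. Then $\rho-\gamma=\frac12\rho e^{1-\gamma}$ and $\rho-\gamma+\gamma\theta=\frac12\rho$, so
$$\int_0^\theta\frac{d\delta}{\rho-\gamma+\gamma\delta}+\frac{2(1-\theta)}\rho=\frac{\gamma-1}\gamma+\frac1\gamma=1.\tag{2}$$

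**The weights.** Let $\beta=\mathrm B(V)+\frac12$ and $g(\delta)=1/((\rho-\gamma)\beta+\gamma\delta)$. Fix an informative $x$, and put $\delta_y=\beta-\mathrm B(V_{x,y})\in[0,\beta]$ for $y\in Y_V(x)$. We show that $\sum_yg(\delta_y)\le1$.

Lemma 2.1 gives $\sum_{y\in S}\delta_y\ge|S|^2/2$. Hence, for every $u\ge0$,
$$\sum_y(u-\delta_y)_+\le\max_{s\ge0}\Big(us-\frac{s^2}2\Big)=\int_0^\infty(u-\delta)_+\,d\delta.\tag{3}$$

Let $G$ equal $g$ on $[0,\theta\beta]$, decrease linearly to zero at $(2-\theta)\beta$, and vanish afterwards. Since $g(\theta\beta)=2g(\beta)$, the linear piece extends the chord of $g$ over $[\theta\beta,\beta]$. Thus $G$ is convex and $G\ge g$ on $[0,\beta]$.

We can write $G(\delta)=\int(u-\delta)_+\,d\nu(u)$, where $\nu=G''$ is a nonnegative measure. Integrating (3) against $\nu$ and using (2) gives
$$\sum_yg(\delta_y)\le\sum_yG(\delta_y)\le\int_0^\infty G=1.$$

**The learner.** At a point informative for the original class $V$, predict with probabilities $p_y\ge g(\delta_y)$. At other points, predict the unique label. After the first hit $(x,y)$ at an informative point, switch to an $\varepsilon$-optimal learner for $V_{x,y}$.

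Let $\Lambda=\rho\beta-1+a\ge0$. The hypothesis gives $1+\Lambda-\mathrm A(V_{x,y})\ge1/g(\delta_y)$. We bound the expected loss by $\Lambda+\varepsilon$, by induction on the horizon. A noninformative first round costs nothing. If the first round is informative and its true label is $y$, the total is at most
$$p_y\big(\mathrm A(V_{x,y})+\varepsilon\big)+(1-p_y)(1+\Lambda+\varepsilon)\le\Lambda+\varepsilon.$$
The learner does not depend on the horizon, so $\mathrm A(V)\le\Lambda$. □

### A.3 Related work

The closest work is [An], which introduced block-pure covers, localization rank, the uniform first-hit strategy and the towers. Lemma 2.1 adds continuation values to the standard repeated-point bound (Daniely & Helbertal, 2013). The probabilities in Lemma 2.2 are a form of inverse-gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020). The passage from (3) to convex functions is the classical majorization argument (Hardy et al., 1934).

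Filmus et al. (2024) obtain a gap linear in the number of labels for pattern classes, which need not assign a fixed label to each point. Their adversary explains misses using a budget of exceptions, and both of our constructions borrow that idea. The appearance of an Airy zero in slow passage through a fold is classical (Mishchenko & Rozov, 1980; Krupa & Szmolyan, 2001). Appendix D uses the same special solution and proves the required discrete comparison directly.

## B Binary blocks: proof of Theorem 3.1

**The cap.** Every fiber of a block-pure union is a fiber of one atom. A fiber of a binary class is binary. A fiber of a full product is a full product on the remaining coordinates, or a singleton. All fibers therefore have $\mathrm A=\mathrm B$, and Lemma 2.2 with $\gamma=1$, $a=0$ gives $\mathrm A\le2\mathrm B$.

**The class.** Let $M=\lceil\sqrt r\rceil$ and $T=\lceil2r\ln r\rceil$. The points are the words over $\{0,1,\dots,r\}$ of length less than $T$. The labels are $[r]\times\{0,1\}$. For each word $w$ of length $T$ with at most $M$ occurrences of $i$, atom $i$ contains
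$$h_{i,w}(x)=\big(i,\ \mathbf 1[\,xi\text{ is a prefix of }w\,]\big).$$

**Adaptive lower bound.** Start at the empty word. At a word $x$, call $i\in[r]$ *live* if it occurs fewer than $M$ times in $x$. Show $x$, and draw the true label uniformly from the pairs $(i,b)$ with $i$ live. After a miss on $(i,0)$ with $i$ live, append $i$ to $x$. After any other miss, append $0$. After the first hit or $T$ rounds, commit to any consistent hypothesis.

To check legality, let $i$ be live, and consider the length-$T$ words $w=xi0\cdots0$ and $w=x0\cdots0$. They give the two labels of atom $i$ at $x$. At an earlier point, both give $(i,1)$ if the prediction was $(i,0)$, and $(i,0)$ otherwise. Both hypotheses therefore explain all the misses.

At least $r-T/M$ letters are live, so each round is a hit with probability at most $p=1/(2r-2T/M)$. Since $(1-p)^T\le1/r$, the expected loss is at least
$$\sum_{t=1}^T(1-p)^t\ge\Big(\frac1p-1\Big)\Big(1-\frac1r\Big)=2r-O(\sqrt r\log r).$$

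**Oblivious upper bound.** We may assume the fixed sequence is infinite, by repeating its last example. Let $\mathsf{Track}(i)$ predict $(i,0)$ unless that label has been refuted at the current point, and $(i,1)$ otherwise. It makes at most $M$ mistakes on a target in atom $i$.

Say that two words $x,x'$ *name* $i$ if $xi$ is a prefix of $x'$, or $x'i$ is a prefix of $x$. Two words name at most one letter.

The learner repeatedly picks a uniformly random untested atom $i$ and runs $\mathsf{Track}(i)$ for two rounds. If those two points name $i$, it extends the test by $M+1$ rounds. After any hit, it runs $\mathsf{Track}(i)$ forever.

The test of the target's atom always produces a hit. Indeed, if its first two rounds are misses, their points are distinct and both have label $(i,1)$. Then $xi$ and $x'i$ are prefixes of the same word, so the points name $i$, and the extension produces a hit.

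The expected number of tests is thus $(r+1)/2$. Just before an atom is picked, the next two points are already determined. If $j$ atoms remain, the test is extended with probability at most $1/j$. The expected loss is at most
$$(r+1)+(M+1)\sum_{j=1}^r\frac1j+M=r+O(\sqrt r\log r).\qquad\square$$

## C The amplifier: proof of Proposition 4.3

### C.1 Construction

Set
$$D=\frac{2(C+\rho_L)}{\varepsilon^2},\quad N=\Big\lceil\frac{\max\{4D,2L\}}\varepsilon\Big\rceil,\quad M=\lceil\varepsilon\beta\rceil,\quad T=\Big\lceil\frac{(C+\rho_L)\beta}\varepsilon\Big\rceil.$$
Then $T/M\le D<N$. Below, $\beta$ is large in terms of $C,L,\varepsilon$ only. Relabel $K$ so that it contains the zero function and takes values in $\{0,\dots,p-1\}$, where $2\le p\le2\mathrm B(K)+2$.

**The tree.** Put $\theta_l=1-\rho_l/(2\rho_{l-1})\in[0,\frac12)$, so that $\theta_1=0$. Each internal node has a type $(l,b)$, where $b$ is its *budget*. The root has type $(L,\beta)$. With $m=\lfloor\theta_lb\rfloor$, a node of type $(l,b)$ has

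- internal children numbered $j=1,\dots,m$, of types $(l-1,b-j)$;
- $2(b-m)$ leaf children, numbered $m+1,\dots,2b-m$.

Leaves have budget zero and depth at most $L$. Every internal node has $b\ge2^{-L}\beta\ge N$, and has at least $b$ leaf children.

The *colour* of a leaf is the sequence of child numbers on its path, each reduced modulo $N$. There are at most $LN^L$ colours. The leaf children of any internal node have $N$ different colours.

**Points and labels.** There are three disjoint sets of points: *gate points* $(v,t)$ with $v$ internal and $t\in\mathbb N$, the domain of $K$, and a countably infinite set of *padding points*.

The labels are the non-root nodes and the *private labels* $(c,i)$, where $c$ is a colour and $0\le i<p$. Let $P\le LN^Lp$ be the number of private labels.

**Hypotheses.** A *main hypothesis* of colour $c$ is specified by a leaf of colour $c$, a time $t_v\in\mathbb N$ for each internal node $v$ on its path, a set $E$ of at most $M$ gate points, and some $g\in K$. It assigns

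- to each *special point* $(v,t_v)$, the child of $v$ on the path;
- to every other gate point $x$, the label $(c,\mathbf 1[x\in E])$;
- to each point $z$ of the domain of $K$, the label $(c,g(z))$;
- to every padding point, the label $(c,0)$.

A *padding hypothesis* of colour $c$ equals $(c,1)$ on at most $\beta$ padding points, and $(c,0)$ everywhere else.

Let $H_c$ consist of all hypotheses of colour $c$, and let $H=\bigcup_cH_c$.

### C.2 Rank and atoms

**Rank.** Let $d(V)$ count the points at which all members of $V$ take the same node label. Set $\lambda(V)=0$ if $V$ has a single colour, and $\lambda(V)=L-d(V)$ otherwise. In the second case, no agreed label is a leaf. Hence $d(V)\le L-1$ and $\lambda(V)\ge1$.

Shrinking $V$ cannot increase $\lambda$. A hit on a private label determines the colour, and an informative hit on a node label increases $d$. So the rank is at most $L$. For $L=1$, every node label is a leaf, and the cover is block-pure.

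**Oblivious value of an atom.** Show distinct padding points with independent fair bits until $\beta$ ones have appeared. This takes $2\beta$ rounds in expectation, and each costs at least $\frac12$. Thus $\mathrm B(H)\ge\mathrm B(H_c)\ge\beta$.

**Adaptive value of an atom.** Predict $(c,0)$ until the first miss. If it occurs at a padding point, only padding hypotheses remain. Predicting $(c,0)$ unless refuted, and $(c,1)$ otherwise, then gives at most $\beta$ mistakes in total.

If the first miss occurs elsewhere, only main hypotheses remain, and padding points cost nothing. On the domain of $K$, run a near-optimal adaptive learner for $K$. Those rounds form a legal game for $K$.

At $(v,t)$, predict the first unrefuted label in the following list: $(c,0)$, $(c,1)$, and then the children of $v$ on paths to leaves of colour $c$. There are at most $\lceil2\beta/N\rceil$ such children. For any hypothesis $h$ consistent with a finite history, the misses at a gate point $x$ number at most the predecessors of $h(x)$ in its list. Therefore
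$$\mathrm A(H_c)\le\max\Big\{\beta,\ 1+M+L\big(2+\lceil2\beta/N\rceil\big)+\mathrm A(K)\Big\}\le\max\{\beta,\ 3\varepsilon\beta+\mathrm A(K)\}\le C\beta.$$
Hence $\mathrm A(H_c)\le C\,\mathrm B(H_c)$.

### C.3 Oblivious upper bound

Order the children of each node by listing the internal ones by number, followed by the leaves in uniformly random order. At a node of budget $b$, internal child $j$ has $j-1$ predecessors. A leaf has $m+\frac{2(b-m)-1}2<b$ predecessors in expectation. In both cases the expectation is at most the drop in budget. Along any fixed path, these expectations sum to at most $\beta$.

The learner has two phases. In the first, it predicts a uniformly random private label not yet refuted at the current point. The first private hit reveals the colour $c$ and starts the second phase. From then on, it runs a fresh near-optimal oblivious learner for $K$ on the domain of $K$. At other points, it predicts the first unrefuted label among $(c,0),(c,1)$. In either phase, if no private candidate remains at $(v,t)$, it predicts the first unrefuted child of $v$.

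Fix a realizable sequence and its target. There are three kinds of mistakes.

1. *Special points.* There are at most $L$ of them. They cause at most $LP$ misses on private labels, and at most $\beta$ expected misses on node labels.
2. *Other points, first phase.* Each such round ends the phase with probability at least $1/P$. These rounds cost at most $P$ in expectation.
3. *Other points, second phase.* Given the start of this phase, the rounds on the domain of $K$ form a fixed sequence realized by $K$. For padding targets, this uses $0\in K$. These rounds cost at most $\mathrm B(K)$, up to an arbitrarily small error. The remaining rounds cost at most $M$ for a main target, and at most $\beta$ for a padding target.

A padding target has no special points. In both cases, then,
$$\mathrm B(H)\le\beta+M+\mathrm B(K)+(L+1)P\le(1+\varepsilon)\beta+R(\mathrm B(K)+1),$$
where $R=1+2L(L+1)N^L$.

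### C.4 Adaptive lower bound

**Weights.** Let $\Phi(v)=\rho_lb$ for a node of type $(l,b)$, and $\Phi=0$ at leaves. Give each child $u$ of $v$ the weight $1/(\Phi(v)-\Phi(u))$. These weights sum to
$$\sum_{j=1}^m\frac1{(\rho_l-\rho_{l-1})b+\rho_{l-1}j}+\frac{2(b-m)}{\rho_lb}.$$
By (2) with $\gamma=\rho_{l-1}$, this tends to $1$ as $b\to\infty$. For large $\beta$, it is at least $1-\varepsilon/2$ at every internal node.

Call a colour $c$ *spent* once the learner has predicted $(c,0)$ at least $M$ times. During the first $T$ rounds, at most $D$ colours are spent. Call a child *live* if it is internal or is a leaf of unspent colour.

At a node of budget $b$, each colour occurs on at most $\lceil2b/N\rceil\le3b/N$ leaf children, each of weight at most $1/(2b)$. The live children therefore have total weight at least
$$1-\frac\varepsilon2-\frac{3D}{2N}\ge1-\varepsilon.$$

**Strategy.** Start at the root. In round $t$, at node $v$, show the new point $(v,t)$. Draw the true label from the live children, in proportion to their weights. After a hit, move to that child. End this phase at a leaf or after $T$ rounds.

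**Legality.** Since $D<N$, every live child $u$ is, or is the parent of, a leaf of some unspent colour $c$. Choose that leaf. At each proper ancestor of $v$, take the special time to be the round of the hit there. Take $t_v=t$, and choose any remaining time arbitrarily. Let $E$ be the set of points at which $(c,0)$ was predicted, so that $|E|<M$.

This hypothesis agrees with all past hits and gives $u$ at the current point. At a past miss, it gives $(c,1)$ if the prediction was $(c,0)$, and $(c,0)$ otherwise. It is therefore consistent, for every choice of $g\in K$.

If a leaf is reached, all of $K$ is thus still available, and the adversary continues with a near-optimal strategy for $K$. Otherwise it commits to any consistent hypothesis.

**Cost.** Let $\tau\le T$ be the length of the phase, and let $\pi$ be the probability of reaching a leaf. The phase contains at most $L$ hits.

Whatever label is predicted, the expected drop of $\Phi$ in one round is at most $1/(1-\varepsilon)$. Hence $\mathbb E\tau\ge(1-\varepsilon)\pi\rho_L\beta$. If $\pi\ge1-\varepsilon$, the total expected loss is, up to an arbitrarily small error, at least
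$$\mathbb E\tau-L+\pi\mathrm A(K)\ge(1-\varepsilon)^2\big(\rho_L\beta+\mathrm A(K)\big)-L.$$
If $\pi<1-\varepsilon$, then $\mathbb E\tau\ge\varepsilon T\ge\rho_L\beta+\mathrm A(K)$, and the same bound holds. □

## D Tower asymptotics: proof of Theorem 5.1

### D.1 Reduction to one parameter

Let $a_{n,s}$ be the adaptive value of the $n$-cube together with $s$ constant functions on new labels, with $a_{n,0}=n/2$ and $a_{0,s}=s/2$. Thus $\mathrm A(H_r)=a_{r,r}$. For $n,s\ge1$, [An, Theorem 4.1 and Appendix C] proves that
$$a_{n,s}=\min_{0\le p\le1}\max\Big\{\tfrac p2(t+U)+(1-p)V,\ \ pU+\tfrac{s-1}s(1-p)V\Big\},$$
where $t=\frac{n-1}2$, $U=1+a_{n-1,s}$ and $V=1+a_{n,s-1}$. By monotonicity and [An, Lemma 2.3 and Appendix F.4(ii)],
$$\tfrac12\max\{n,s\}\le a_{n,s}\le\tfrac12(n+s),\qquad a_{n-1,s}\le a_{n,s}.\tag{4}$$

Put $w_{n,s}=1+a_{n,s}-n/2\ge1$. Applying the minimax theorem, with weight $\kappa$ on the first term of the maximum, gives
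$$w_{n,s}=\max_{0\le\kappa\le1}\min\Big\{\tfrac12+\big(1-\tfrac\kappa2\big)w_{n-1,s},\ \ 1+w_{n,s-1}-(1-\kappa)\frac{n/2+w_{n,s-1}}s\Big\}.\tag{5}$$

**Lemma D.1.** *For $n,s\ge0$, we have $w_{n+1,s}\le w_{n,s}\le w_{n+1,s+1}$.*

*Proof.* If $n=0$ or $s=0$, both inequalities follow from (4). Otherwise use induction on $n+s$. The right side of (5) is nondecreasing in its two $w$-inputs and nonincreasing in the explicit parameter $n$. This proves the first inequality.

For the second, first replace the explicit parameters $(n,s)$ by $(n+1,s+1)$, keeping the inputs fixed. The fraction $V/s$ becomes $(V+\frac12)/(s+1)$, which is no larger because $V\ge s/2$. Then increase the inputs using the induction hypothesis. □

It suffices to prove the theorem for large $r$. Write
$$\mu=\tfrac{r-1}2,\quad w_s=w_{r,s},\quad d_s=w_{r-1,s}-w_s,\quad v_s=\mu+\tfrac12+w_{s-1}.$$
By Lemma D.1 and (4), the sequence $w_s$ is nondecreasing and $0\le d_s\le\min\{\frac12,\,w_{s+1}-w_s\}$.

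For $n=r$, the first term in (5) decreases in $\kappa$ and the second increases. At $\kappa=0$, the first is at least the second, because $v_s\ge s/2$. If the first were still larger at $\kappa=1$, then $2\le1+w_{s-1}=w_s<\frac12(w_s+\frac32)$, which is impossible. So both terms equal $w_s$ at some $\kappa_s\in[0,1]$. This gives
$$\kappa_s=\frac{1+2d_s}{w_s+d_s},\qquad w_s-w_{s-1}=\kappa_s+(1-\kappa_s)\Big(1-\frac{v_s}s\Big).\tag{6}$$

From now on, write $x=s-\mu$. The second identity rearranges to
$$sw_s-(s-1)w_{s-1}=x-\tfrac12+\kappa_sv_s.\tag{7}$$

The first identity gives $1/w_s\le\kappa_s\le2/w_s$. The second, at $s+1$, then gives $d_s\le2/w_s+x_+/\mu$. Also $\kappa_s(\frac12+w_{s-1})\le3$. Substituting these bounds,
$$\frac1{w_s}\le\frac{\kappa_sv_s}\mu\le\frac1{w_s}+\frac4{w_s^2}+\frac{2x_+}{\mu w_s}+\frac3\mu.\tag{8}$$

### D.2 The Airy profile

We use $\operatorname{Ai}''(y)=y\operatorname{Ai}(y)$, the exponential decay of $\operatorname{Ai}$ and $\operatorname{Ai}'$ as $y\to+\infty$, and $\operatorname{Ai}'(y)/\operatorname{Ai}(y)\to-\infty$ in that limit.

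For $\zeta<\zeta^*=2^{1/3}\alpha$, let $\varphi(\zeta)=\operatorname{Ai}(-2^{-1/3}\zeta)>0$ and $\xi=-2\varphi'/\varphi$. Then $\varphi''=-\zeta\varphi/2$, and
$$\frac{d\xi}{d\zeta}=\zeta+\frac{\xi^2}2=\frac{2\varphi'^2+\zeta\varphi^2}{\varphi^2}.$$
The last numerator vanishes at $-\infty$ and has derivative $\varphi^2$, so it is positive. Since $\zeta^*$ is a simple zero of $\varphi$, the function $\xi$ increases from $-\infty$ to $+\infty$.

Let $\zeta(\xi)$ be its inverse, and put $\omega(\xi)=\zeta(\xi)+\xi^2/2>0$. Then $\zeta'=1/\omega$ and $\omega'=\xi+1/\omega$.

We claim that $\omega'>0$. Wherever $\omega'\le0$, we have $\omega''=1-\omega'/\omega^2\ge1$. So $\omega'(\xi_0)\le0$ would force $\omega'(\xi)\le\xi-\xi_0$ for all $\xi\le\xi_0$. Then $1/\omega$ would be integrable at $-\infty$, contradicting $\zeta\to-\infty$.

Define $W(x)=\mu^{1/3}\omega(x/\mu^{2/3})$. It satisfies
$$W'=\frac x\mu+\frac1W>0.\tag{9}$$
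We need four consequences.

- **(a)** For $x<0$, we have $|x|W(x)<\mu$.
- **(b)** For $x\ge0$, we have $W(x)\ge\omega(0)\mu^{1/3}+x^2/(2\mu)$.
- **(c)** For $x\le\mu+1$, we have $W(x)-W(x-1)\le4$. Indeed, $(W^2)'\le2$ on $(-\infty,0]$, and $W'\le2$ on $[0,\mu+1]$ for large $\mu$.
- **(d)** $W(\mu+1)=(\mu+1)^2/(2\mu)+\alpha(2\mu)^{1/3}+O(1)$. Indeed, $W(x)-x^2/(2\mu)$ tends to $\mu^{1/3}\zeta^*$, and its derivative lies in $(0,2\mu/x^2]$ for $x>0$.

### D.3 Discrete comparison

For $0\le s\le r$, define the error $e_s=sw_s/\mu-W(x)$. By (a), $-1<e_0<0$. By (7) and (9),
$$e_s-e_{s-1}=\frac{\kappa_sv_s}\mu-\int_{x-1}^x\frac{dy}{W(y)}.\tag{10}$$
The integral lies between $1/W(x)$ and $1/W(x-1)$.

**Lower bound.** If $w_s\le W(x-1)$, then (8) and (10) give $e_s\ge e_{s-1}$. Otherwise, (a) and (c) give
$$e_s\ge\Big(1+\frac x\mu\Big)W(x-1)-W(x)\ge-5.$$
Hence $e_s\ge-5$ for all $s\le r$.

**Upper bound for $x\le0$.** Write $W=W(x)$, which is $O(\mu^{1/3})$ in this range. If $e_s\ge5$, then $w_s\ge W+5$, so for large $\mu$,
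$$e_s-e_{s-1}\le\frac1{W+5}+\frac4{(W+5)^2}+\frac3\mu-\frac1W\le\frac3\mu-\frac1{(W+5)^2}\le0.$$
Hence $e_s\le5$ throughout this range.

**Upper bound for $0<x\le\mu+1$.** If $e_s\ge0$, then $1/w_s\le(1+x/\mu)/W\le3/W$. By (8), (10) and (b),
$$(e_s)_+-(e_{s-1})_+\le\frac{7x}{\mu W}+\frac{36}{W^2}+\frac3\mu\le\frac{14}x+\frac{36}{W^2}+\frac3\mu.$$
This also holds trivially if $e_s<0$. The values of $x$ are at least $\frac12$ and spaced one apart, so the first terms sum to $O(\log\mu)$. The second terms sum to $O(1)$, by splitting at $x=\mu^{2/3}$ and using (b). The third terms also sum to $O(1)$. Thus $-5\le e_r\le O(\log r)$.

**Conclusion.** At $s=r$, we have $x=\mu+1$. By (d),
$$\mathrm A(H_r)=\frac r2-1+\frac\mu r\big(W(\mu+1)+e_r\big)=\frac{5r}8+\frac\alpha2r^{1/3}+\frac{e_r}2+O(1).$$
This proves both bounds. Dividing by $\mathrm B(H_r)=r/2+O(\log r)$ gives the ratio. □
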